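# An Elementary Proof of the Skutella–Sviridenko–Uetz Bound for Stochastic Scheduling on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

Skutella, Sviridenko, and Uetz gave a $(3/2+\Delta/2+\varepsilon)$-approximate policy for minimizing the expected total weighted completion time of independent stochastic jobs on unrelated machines without release dates, where $\Delta$ bounds the squared coefficients of variation. We give a short proof of their theorem, including its bound relative to every feasible solution of their linear program. The analysis rests on the symmetry of one double integral. The algorithm lets each job repeatedly pick a cheapest machine and averages the picks. Neither part uses discretization, duality, or a solver for linear or convex programs. With a convex quadratic programming solver, the same integral also gives the guarantee $2+\Delta$ under release dates, and a guarantee below $(5+\Delta)/2$ if $\Delta$ is known.

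*Keywords:* stochastic scheduling; unrelated machines; approximation algorithm

## 1. Introduction

In the problem $\mathrm R||\mathbb E[\sum w_jC_j]$, weighted jobs must be processed without preemption on unrelated machines. The time $P_{ij}$ that machine $i$ needs for job $j$ is random, and different jobs are independent. A policy may react to everything it has observed, but it learns a processing time only by running the job.

Let $\Delta$ be an upper bound on all ratios $\mathrm{Var}[P_{ij}]/\mathbb E[P_{ij}]^2$. The main theorem of Skutella, Sviridenko, and Uetz [14, Theorem 2] has two parts. First, independent rounding of any feasible solution of a time-indexed linear program (LP) loses at most a factor $3/2+\Delta/2$. Second, a $(3/2+\Delta/2+\varepsilon)$-approximate policy is computable in polynomial time. We prove both parts from first principles.

**Related work.** LP-based guarantees for stochastic scheduling began with Möhring et al. [10] on identical machines; see von Aspern et al. [15] for recent progress in that case. For unrelated machines, the proof in [14] extends the rounding method of Schulz and Skutella [11]. It makes the processing times integral, truncates an infinite LP, compresses it to polynomial size, and analyzes an auxiliary policy with random tentative start times. The greedy policies of Gupta et al. [5] and Jäger [6] need no solver and work online, but their guarantees are weaker, for example $4+2\Delta$ without release dates [5].

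The earlier work closest to ours uses the convex quadratic programs that Skutella [13] and Sethuraman and Squillante [12] introduced for deterministic jobs. In [14, §8] it is remarked, without details, that this approach extends to stochastic jobs by way of a second time-indexed LP. Balseiro et al. [1] obtain a policy from a convex quadratic program that depends only on the expected processing times. They prove an additive guarantee through an information relaxation, which reveals all processing times in advance and charges a penalty for this knowledge.

**Table 1.** Ingredients of three analyses for the problem without release dates.

| Reference | Comparison with adaptive policies | Computation of the assignment |
|---|---|---|
| Skutella et al. [14] | Discretization, infinite LP, auxiliary policy | Distribution oracle, truncation, geometric intervals, LP solver |
| Balseiro et al. [1] | Penalized information relaxation | Convex programming solver |
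| This paper | Symmetry of a double integral | $\lceil 2n/\varepsilon\rceil$ rounds of averaging for $n$ jobs |

**Our contribution.** We keep the quadratic cost function of [12, 13] and simplify the two steps in Table 1. In §3 we minimize it approximately by a variant of the method of Frank and Wolfe [3], with the usual step sizes (see Jaggi [7]). We charge the curvature to the linear part of the cost, so that the number of rounds depends only on $n$ and $\varepsilon$. In §4 we compare the function directly with an arbitrary policy or LP solution. These two sections, with the definitions in §2, are the entire proof. In §5 we combine the same comparison with the time slots of [13] to handle release dates.

Several ingredients are known in other forms. The sum-of-squares formula (3) is the inner product representation of Cole et al. [2]. Lemma 1 is a weighted, fractional form of the mean busy time inequalities (see Goemans et al. [4]). The moment formulas (6) and (7) are continuous counterparts of identities in [14, §8]. All of these are proved below. We do not need the auxiliary policy of [14], and we do not reprove the job-by-job estimates given there for it.

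## 2. Notation and preliminaries

There are $n$ jobs, indexed by $j$ and $k$, and $m$ machines, indexed by $i$. Job $j$ has weight $w_j>0$. The nonnegative random vectors $(P_{ij})_i$ are independent across jobs and satisfy
$$p_{ij}:=\mathbb E[P_{ij}]<\infty,\qquad \mathbb E[P_{ij}^2]\le(1+\Delta)\,p_{ij}^2 .$$
If some job cannot run on some machine, that pair is omitted throughout. Put $\rho_{ij}:=w_j/p_{ij}$, with the convention $\rho_{ij}:=0$ if $p_{ij}=0$. For statements on running time, the weights, means, and release dates are rational inputs. There are no release dates before §5.

We write OPT for the infimum of the expected cost $\mathbb E[\sum_jw_jC_j]$ over all nonanticipatory policies, randomized or not. A *fractional assignment* is a matrix $X\ge0$ with $\sum_iX_{ij}=1$ for all $j$.

**Plans.** The following notion covers both policies and LP solutions. A *plan* gives each job $j$ a random machine $I_j$ and a random start time $S_j\ge0$ such that

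1. the pair $(I_j,S_j)$ is independent of $P_{ij}$ for every $i$, and
2. the functions $y_{ij}(t):=\Pr[I_j=i,\ S_j\le t<S_j+P_{ij}]$ satisfy $\sum_jy_{ij}(t)\le1$ for all $i$ and $t$.

The *assignment* of the plan is $X_{ij}:=\Pr[I_j=i]$. Its *value* is $W+L(X)$, where
$$W:=\sum_jw_j\,\mathbb E[S_j],\qquad L(X):=\sum_{i,j}w_jp_{ij}X_{ij}.$$

Every nonanticipatory policy defines a plan whose value is its expected cost. Property 1 holds because nothing observed before $j$ starts depends on the processing times of $j$. Property 2 holds because jobs on one machine do not overlap.

**LP solutions.** The LP of [14] is defined for positive integral processing times. Its feasible solutions are the vectors $(x_{ijt})\ge0$, indexed by integral times $t\ge0$, with
$$\sum_{i,t}x_{ijt}=1\quad\text{for all }j,\qquad \sum_j\sum_{t\le s}x_{ijt}\Pr[P_{ij}>s-t]\le1\quad\text{for all }i\text{ and }s\in\mathbb Z_{\ge0}.$$
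The value of $x$ is $\sum_{i,j,t}w_j(t+p_{ij})x_{ijt}$. Draw $(I_j,S_j)=(i,t)$ with probability $x_{ijt}$, independently of the processing times. The second constraint is then property 2 on $[s,s+1)$. Hence $x$ defines a plan of the same value, with assignment $X_{ij}=\sum_tx_{ijt}$.

## 3. A quadratic cost function

Let $X$ be a fractional assignment. As in [14], the policy $\mathrm{Assign}(X)$ sends each job $j$ independently to machine $i$ with probability $X_{ij}$. Each machine then runs its jobs without idling in WSEPT order, that is, by nondecreasing $p_{ij}/w_j$.

If two jobs $j\ne k$ meet on machine $i$, the earlier one adds
$$a_{ijk}:=\min\{w_jp_{ik},\,w_kp_{ij}\}=\min\{\rho_{ij},\rho_{ik}\}\,p_{ij}p_{ik}$$
to the expected weighted completion time of the later one. They meet there with probability $X_{ij}X_{ik}$. Summing over unordered pairs and adding the nonnegative terms with $j=k$ gives
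$$\mathbb E[\text{cost of }\mathrm{Assign}(X)]\le F(X):=L(X)+Q(X),\qquad Q(X):=\frac12\sum_{i,j,k}a_{ijk}X_{ij}X_{ik}.\tag{1}$$

The following algorithm approximately minimizes $F$.

> **Average$(N)$.** Start from any fractional assignment $X^0$. For $\ell=1,\dots,N$, put $\gamma:=2/(\ell+1)$ and do the following.
>
> 1. Every job $j$ picks a machine $i$ that minimizes
> $$g_{ij}:=\Bigl(1+\frac{\gamma n}2\Bigr)w_jp_{ij}+(1-\gamma)\sum_ka_{ijk}X^{\ell-1}_{ik}.$$
> 2. Set $X^\ell:=(1-\gamma)X^{\ell-1}+\gamma Y^\ell$, where $Y^\ell$ is the 0–1 matrix of these picks.

A round takes $O(mn^2)$ arithmetic operations. All numbers have polynomial length, because $X^\ell=\frac{2}{\ell(\ell+1)}\sum_{s=1}^{\ell}sY^s$.

**Theorem 1.** *For every $N\ge1$ and every fractional assignment $X$,*
$$F(X^N)\le F(X)+\frac{2n}{N+1}L(X).$$

*Proof.* We have $a_{ijk}\le\sqrt{w_jp_{ik}\,w_kp_{ij}}\le(w_jp_{ij}+w_kp_{ik})/2$. Every fractional assignment $Y$ has $\sum_kY_{ik}\le n$, and therefore
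$$0\le Q(Y)\le\frac n2L(Y).\tag{2}$$
Moreover, $F$ is convex, since
$$Q(Y)=\frac12\sum_i\int_0^\infty\Bigl(\sum_{j:\,\rho_{ij}>\theta}p_{ij}Y_{ij}\Bigr)^2d\theta.\tag{3}$$

Fix a round $\ell$, put $Z:=(1-\gamma)X^{\ell-1}$, and define
$$G(Y):=F(Z+\gamma Y)+\gamma^2\Bigl(\frac n2L(Y)-Q(Y)\Bigr).$$
The terms quadratic in $Y$ cancel, leaving $G(Y)=F(Z)+\gamma\sum_{i,j}g_{ij}Y_{ij}$. Thus $Y^\ell$ minimizes $G$ over all fractional assignments. By (2) and convexity,
$$F(X^\ell)\le G(Y^\ell)\le G(X)\le(1-\gamma)F(X^{\ell-1})+\gamma F(X)+\frac{\gamma^2n}2L(X).$$
For $e_\ell:=F(X^\ell)-F(X)$, multiplication by $\ell(\ell+1)$ yields
$$\ell(\ell+1)\,e_\ell\le(\ell-1)\ell\,e_{\ell-1}+2nL(X).$$
Summing over $\ell=1,\dots,N$ gives $N(N+1)e_N\le2nNL(X)$. $\square$

## 4. Comparing the cost function with a plan

We now prove Theorem 2 of [14].

**Theorem 2.** *Consider an instance as in §2, without release dates.*

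*(a) If $X$ is the assignment of a plan, then the expected cost of $\mathrm{Assign}(X)$ is at most $3/2+\Delta/2$ times the value of the plan. In particular, this holds for every feasible LP solution.*

*(b) For $\varepsilon>0$ and $N=\lceil2n/\varepsilon\rceil$, the expected cost of $\mathrm{Assign}(X^N)$ is at most $(3/2+\Delta/2+\varepsilon)\,\mathrm{OPT}$. This policy is computed from the weights and means alone, in time polynomial in the input size and $1/\varepsilon$.*

The proof uses one inequality about a single machine.

**Lemma 1.** *Let $\rho_1,\dots,\rho_n\ge0$. Let $y_1,\dots,y_n\ge0$ be integrable functions with $\sum_jy_j\le1$ on a possibly unbounded interval $u$ with left endpoint $b\ge 0$. Then*
$$\frac12\sum_{j,k}\min\{\rho_j,\rho_k\}\int_uy_j\int_uy_k\ \le\ \sum_j\rho_j\int_u(t-b)\,y_j(t)\,dt.\tag{4}$$

*Proof.* The function $\varphi(s,t):=\sum_{j,k}\min\{\rho_j,\rho_k\}\,y_j(t)\,y_k(s)$ is symmetric. The left side of (4) is half its integral over $u\times u$, and hence equals its integral over the part where $s<t$. Since $\sum_ky_k(s)\le1$,
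$$\varphi(s,t)\le\sum_j\rho_jy_j(t).\tag{5}$$
Integrate (5) over $s\in[b,t)$ and then over $t\in u$. $\square$

*Proof of Theorem 2.* Take a plan of finite value with assignment $X$, and let $\mathbf 1_{ij}$ be the indicator of $I_j=i$. Integrate the functions $1$ and $t$ over $[S_j,S_j+P_{ij})$, multiply by $\mathbf 1_{ij}$, and take expectations. By property 1,
$$\int_0^\infty y_{ij}(t)\,dt=\mathbb E[\mathbf 1_{ij}P_{ij}]=p_{ij}X_{ij},\tag{6}$$
$$\rho_{ij}\int_0^\infty t\,y_{ij}(t)\,dt=\rho_{ij}\,\mathbb E\bigl[\mathbf 1_{ij}\bigl(S_jP_{ij}+\tfrac12P_{ij}^2\bigr)\bigr]\le w_j\mathbb E[\mathbf 1_{ij}S_j]+\frac{1+\Delta}2\,w_jp_{ij}X_{ij}.\tag{7}$$
By property 2, Lemma 1 applies to each machine with $u=[0,\infty)$. By (6), the left sides of (4) sum to $Q(X)$. By (7), the right sides sum to at most $W+\frac{1+\Delta}2L(X)$. Hence
$$F(X)\le W+\frac{3+\Delta}2L(X).\tag{8}$$
Together with (1), this proves (a).

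For (b), take the plan of an arbitrary policy of finite expected cost. Theorem 1 and (8) give
$$F(X^N)\le F(X)+\varepsilon L(X)\le\Bigl(\frac{3+\Delta}2+\varepsilon\Bigr)\bigl(W+L(X)\bigr).$$
Apply (1) and take the infimum over policies. The running time was bounded in §3. $\square$

## 5. Including release dates

Now job $j$ may not start on machine $i$ before time $r_{ij}\ge0$. Accordingly, a plan must have $S_j\ge r_{ij}$ whenever $I_j=i$, and an LP solution must have $x_{ijt}=0$ for $t<r_{ij}$.

This section uses one outside result, due to Kozlov et al. [8]: a convex quadratic function with rational coefficients can be minimized exactly, in polynomial time, over a nonempty polytope given by rational linear inequalities. (Applied to $F$, it also removes the $\varepsilon$ from Theorem 2(b).)

Following Skutella [13], cut the time axis $[0,\infty)$ of each machine $i$ at the dates $r_{ij}$ into at most $n+1$ half-open *slots*. A slot $u$ has left endpoint $b_u$ and length $|u|\le\infty$, and it inherits the data $p_{uj}$ and $r_{uj}$ of its machine. We regard the slots as machines, which defines $L(z)$ and $Q(z)$ for a fractional assignment $z$ of jobs to slots. Put $R(z):=\sum_{u,j}w_jb_uz_{uj}$. Call $z$ *admissible* if
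$$z_{uj}=0\ \text{ whenever }b_u<r_{uj},\qquad\sum_jp_{uj}z_{uj}\le|u|\ \text{ for all }u.$$

The policy $\mathrm{Slots}(z)$ sends each job $j$ independently to slot $u$ with probability $z_{uj}$. Each machine orders its jobs by slot, and by WSEPT within a slot. It starts each job as early as this order and the release dates allow. The next theorem recovers the bounds of [14, Theorem 5] with this different policy.

**Theorem 3.** *For an instance as in §2 with release dates, let $z^*$ minimize $L+Q+2R$ over admissible assignments. The expected cost of $\mathrm{Slots}(z^*)$ is at most $2+\Delta$ times the value of any plan. In particular, a $(2+\Delta)$-approximate policy is computable in polynomial time.*

*Proof.* Let $z$ be admissible, and condition on job $j$ being sent to slot $u$. This job and all its predecessors are released by time $b_u$. So $C_j$ is at most $b_u$ plus their total processing time. By admissibility and independence, the jobs in earlier slots contribute at most $b_u$ in expectation. The contributions within a slot are counted as in (1). Therefore
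$$\mathbb E[\text{cost of }\mathrm{Slots}(z)]\le L(z)+Q(z)+2R(z).\tag{9}$$

Next take a plan of finite value with assignment $X$. For a slot $u$ of machine $i$, put $z_{uj}:=\frac1{p_{ij}}\int_uy_{ij}$. If $p_{ij}=0$, place the whole mass $X_{ij}$ in the slot beginning at $r_{ij}$ instead. By (6), the entries of job $j$ on machine $i$ sum to $X_{ij}$, so $L(z)=L(X)$. The assignment $z$ is admissible by property 2 and because $y_{ij}$ vanishes before $r_{ij}$.

Apply Lemma 1 to each slot and add $R(z)$ to both sides of the sum. For a pair with $p_{ij}>0$, the terms in $b_u$ on the right cancel, leaving the left side of (7). A pair with $p_{ij}=0$ contributes only $w_jr_{ij}X_{ij}\le w_j\mathbb E[\mathbf 1_{ij}S_j]$. Hence
$$Q(z)+R(z)\le W+\frac{1+\Delta}2L(X).\tag{10}$$
The right side of (9) is thus at most $2W+(2+\Delta)L(X)$ for this $z$, and so also for $z^*$. Finally, the objective is convex by (3), so $z^*$ is computable in polynomial time by [8]. $\square$

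Delaying release dates, a device familiar from online scheduling (see Megow et al. [9]), improves this guarantee for every $\Delta>0$. We are not aware of an earlier statement of the resulting bound.

**Corollary 1.** *In the setting of Theorem 3, suppose that a rational bound $\Delta$ is part of the input. Then one can compute in polynomial time a policy of expected cost at most*
$$\Bigl(\frac{3+\Delta}2+\frac{1+\Delta}{2+\Delta}\Bigr)\mathrm{OPT}.$$

*Proof.* Put $\alpha:=1+\Delta/2$. Define slots and admissibility from the dates $\alpha r_{ij}$, but execute $\mathrm{Slots}(z)$ with the true dates. A job in slot $u$ and its predecessors are now released by time $b_u/\alpha$. So (9) holds with $1+1/\alpha$ in place of $2$, and we choose $z$ to minimize this bound.

Multiply all start times of an arbitrary policy by $\alpha$. Jobs still do not overlap, since $S_j+P_{ij}\le S_k$ implies $\alpha S_j+P_{ij}\le\alpha S_k$. This gives a plan for the dates $\alpha r_{ij}$, with the same $X$ and with $\alpha W$ in place of $W$. By (10), our policy has expected cost at most
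$$L(X)+\Bigl(1+\frac1\alpha\Bigr)\Bigl(\alpha W+\frac{1+\Delta}2L(X)\Bigr)=\Bigl(\frac{3+\Delta}2+\frac12\Bigr)W+\Bigl(\frac{3+\Delta}2+\frac{1+\Delta}{2+\Delta}\Bigr)L(X).$$
Since $\frac12\le\frac{1+\Delta}{2+\Delta}$, the claim follows. $\square$
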